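# The Value of External Information for Biomarker Combination Rules under a PPV Constraint: Rankings Remove the Dimension, Decisions Do Not

Claude

*Autonomous unpublished manuscript*

**Abstract.** Screening studies of rare diseases have few cases and many controls, and investigators often hope that a published risk model can make up for the missing cases. We determine how far it can. The goal is the linear combination of $p$ biomarkers with the highest true positive rate under a positive predictive value (PPV) constraint, and the true risk need not be linear. With $n$ cases, the minimax error is of order $\min\{1,\sqrt{p/n}\}$ even if the external source supplies the exactly optimal binary decisions. If it supplies a ranking of patients by risk, accurate up to $\Delta$, the minimax error is of order

$$\min\Big\{1,\ \sqrt{p/n},\ \Delta+\sqrt{\min(\kappa+\log n,\ n^{1/3})/n}\Big\},$$

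where $\kappa$ measures how far the controls are from a normal scale mixture. For normal controls, a correct ranking thus replaces the number of biomarkers by $\log n$. One procedure attains this rate without knowing $\kappa$ or $\Delta$, and it controls the PPV in finite samples however poor the external model is. The proof rests on a new dimension-free bound for the Rademacher complexity of halfspaces.

## 1 Introduction

Screening aims to find disease while it can still be treated, and a single biomarker is rarely accurate enough for this. Methods for combining biomarkers therefore optimize a clinical benefit under a constraint on harm (Wang et al., 2020; Meisner et al., 2021). Recently, Osom et al. (2026) proposed maximizing the true positive rate (TPR) over linear rules subject to a lower bound on the positive predictive value (PPV). This constraint limits the number of work-ups per detected case.

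The main obstacle in practice is the shortage of cases. The pancreatic cancer cohort of Osom et al. has complete data on 32 cases and 7,137 controls. To compensate, they penalize disagreement with the binary decisions of an existing risk model, and they suggest external rankings as a subject for future work. Their theory concerns consistency without external information. This leaves open how many cases an external model can save, and whether the form of its output matters. Table 1 gives the answer.

**Table 1.** Order of the number of cases that is necessary and sufficient, in the worst case, to learn the best linear rule to a small accuracy $\varepsilon$ when controls are plentiful.

| External information | Normal controls | Arbitrary controls |
|---|---|---|
| None | $p/\varepsilon^2$ | $p/\varepsilon^2$ |
| Exactly optimal decisions | $p/\varepsilon^2$ | $p/\varepsilon^2$ |
| Correct risk ranking | $\min\{p,\log(1/\varepsilon)\}/\varepsilon^2$ | $\min\{p,1/\varepsilon\}/\varepsilon^2$ |

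Most work on external models concerns risk prediction. Chatterjee et al. (2016) constrain a likelihood by a published model, and Henderson (2026) penalizes departures from a published ranking. Zhou (2026) gives minimax rates for regression when a black box is numerically close to the truth. In classification, Kane et al. (2017) use comparisons to learn a correctly specified halfspace. Ben-David and Ben-David (2011) study learning with a known labeling and an unknown covariate law. Hu and Peale (2023) study learning one class when the labels come from another.

The closest result is that of Xu et al. (2020). They show that a correct ranking allows the whole regression function to be estimated with root mean squared error about $n^{-1/3}$ in any dimension, and that this is optimal for that task. Our $n^{-1/3}$ term has the same origin. A plug-in argument cannot improve on it, and on this basis a ranking would seem useful only when $p>n^{1/3}$.

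In this paper, we show that the best linear rule can be learned much faster than the risk function. For a broad class of control distributions the rate is $\sqrt{\log n/n}$, whatever the dimension and however nonlinear the external score. Up to the logarithm, which is necessary, searching over all linear rules then costs no more cases than evaluating one fixed rule. We obtain matching upper and lower bounds jointly in $n$, $p$, $\kappa$ and $\Delta$.

Section 2 describes the criterion and the procedure. Section 3 states the results, and Section 4 discusses their scope. All proofs are in the Supplementary Material.

## 2 Methodology

### 2.1 PPV-constrained benefit function

Let $D$ be the disease indicator, with known prevalence $p_1$, and let $X\in\mathbb R^p$ be the biomarkers. Write $P$ and $Q$ for the laws of $X$ among cases and controls. We identify a rule with the set $H$ of patients it refers, so its TPR is $P(H)$. Let $\mathscr H$ be the class of linear rules $\{x:\beta_0+\beta\cdot x>0\}$. The requirement $\mathrm{PPV}\ge\alpha$ is equivalent to

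$$M(H):=P(H)-c\,Q(H)\ge0,\qquad c=\frac{\alpha(1-p_1)}{(1-\alpha)p_1}.$$

The empty rule counts as feasible. In the application of Osom et al., $\alpha=2\%$ and $p_1=0.44\%$, so $c\approx4.6$.

A finite sample cannot certify a rule that lies exactly on the constraint, so we compare with rules that have a small margin. Put

$$\mathrm{OPT}(\varepsilon)=\sup\{P(H):H\in\mathscr H,\ M(H)\ge\varepsilon\},\qquad \sup\emptyset=0 .$$

We call $H\in\mathscr H$ **$\varepsilon$-optimal** if

$$M(H)\ge0\qquad\text{and}\qquad P(H)\ge \mathrm{OPT}(\varepsilon)-\varepsilon .$$

Such a rule meets the PPV constraint exactly. If $\mathrm{OPT}$ is Lipschitz at zero, it also loses only $O(\varepsilon)$ in TPR against the best feasible linear rule. Our lower bounds hold a fortiori for the benchmark $\mathrm{OPT}(0)$.

### 2.2 Estimation of the optimal linear rule

We have independent training and validation samples, each with $n$ cases and $N$ controls. Their empirical laws are $\hat P_0,\hat Q$ and $\check P,\check Q$.

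#### 2.2.1 Incorporating existing information

External information enters through fixed partitions $\Pi_1,\dots,\Pi_{\bar m}$ of $\mathbb R^p$, where $\Pi_m$ has at most $2^m$ strata.

The main example comes from an external score $S=S(X)$. Cut the range of $S$ at its control quantiles of orders $j/2^{m-1}$, for $0<j<2^{m-1}$. Let each cut point, and each of the remaining open intervals, be a stratum. These **percentile strata** depend on $S$ only through the ranking it induces.

We replace each case by all the controls in its stratum. The resulting estimate of the TPR is

$$\hat P_m(H)=\sum_{A\in\Pi_m}\hat P_0(A)\,\hat Q(H\mid A),$$

where strata without controls contribute zero. The idea is that of Rao–Blackwellization, which also underlies distillation with soft labels (Menon et al., 2021). The approximation error is

$$\Delta_m=\sup_{H\in\mathscr H}\Big|P(H)-\sum_{A\in\Pi_m}P(A)\,Q(H\mid A)\Big| .$$

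It vanishes if risk is constant within strata. The index $m=0$ stands for ignoring the external model, and we set $\Delta_0=0$.

#### 2.2.2 Enforcing the constraint

Fix $\delta\in(0,1)$ and put

$$b=n^{-1/2}+cN^{-1/2},\qquad b_{m,j}=b\sqrt{\tfrac12\log(2^{m+j+4}/\delta)} .$$

The **matched rule** $\hat H$ is obtained in three steps.

1. For $0\le m\le\bar m$ and $j\ge0$, let $H_{m,j}$ maximize $\hat P_m(H)$ over $\mathscr H$ subject to $\hat P_m(H)-c\hat Q(H)\ge2^jb$, whenever this is feasible.
2. Retain the candidates with $\check P(H_{m,j})-c\check Q(H_{m,j})\ge b_{m,j}$.
3. Return the retained candidate with the largest $\check P(H_{m,j})-b_{m,j}$. If none is retained, return the empty rule.

Steps 2 and 3 are a standard hold-out test, in the spirit of Angelopoulos et al. (2021).

## 3 Theoretical properties

A *normal factor law with $r$ factors* is the law of $x_*+\Lambda F+R\,\Sigma\xi$. Here $x_*$ is a fixed vector and $\Lambda,\Sigma$ are fixed matrices. The pair $(F,R)\in\mathbb R^r\times(0,\infty)$ has an arbitrary distribution, and $\xi$ is an independent standard normal vector in $\mathbb R^p$. We use the following conditions.

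- **(A1)** $P\le BQ$ as measures.
- **(A2)** For an integer $\kappa\ge0$, we have $Q\le e^\kappa Q_0$, where $Q_0$ is a normal factor law with at most $\kappa$ factors.
- **(A3)** $P$ is within total variation distance $\Delta$ of a law $P'\le BQ$ such that $dP'/dQ$ is a nondecreasing function of $S$.

Condition (A1) holds when the disease risk is bounded away from one.

Condition (A2) excludes no distribution, since it always holds with $\kappa=p$. Normal and multivariate $t$ controls have $\kappa=0$. Adding $r$ arbitrary biomarkers or latent factors, independent of $\xi$, costs $r$. Restricting to any subpopulation of relative size $\pi$ costs $\lceil\log(1/\pi)\rceil$.

Condition (A3) with $\Delta=0$ says that $S$ orders patients correctly by risk. The score need not be calibrated, smooth or linear.

**Theorem 1.** *There are an event of probability at least $1-\delta$ and a random variable $\hat\varepsilon$ with the following properties.*

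*a) For all $P$, $Q$ and all partitions, $\hat H$ is $\hat\varepsilon$-optimal on this event. In particular, it satisfies the PPV constraint.*

*b) Under (A1) and (A2), for an absolute constant $C$,*

$$\mathbb E\hat\varepsilon\le C\min_{0\le m\le\bar m}\Big\{\Delta_m+\sqrt{d_m/n}+t_m\Big\}+Cb\sqrt{\log(2/\delta)} .$$

*Here $d_0=p$ and $t_0=c\sqrt{p/N}$, and for $m\ge1$*

$$d_m=\min\{2^m,\ \kappa+m+\log B\},\qquad t_m=c\sqrt{\frac{p+m}N}+\sqrt{\frac{Bp(1+2^m/n)}N}+\frac{B2^m}N .$$

*The bound given by $m=0$ requires neither condition.*

For $m\ge1$, the dimension appears only in $t_m$, which vanishes as controls are added. The term $m=0$ shows that a misleading external model never worsens the usual rate.

We next define the minimax errors. Procedures observe $2n$ cases, may know $Q$ and all parameters, and return a linear rule.

- Let $\varepsilon_{\rm rank}$ be the infimum of the $\varepsilon$ with this property: for every $Q$ satisfying (A2) and every $S$, some procedure is $\varepsilon$-optimal with probability at least $0.9$ under every $P$ satisfying (A1) and (A3).
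- Define $\varepsilon_{\rm dec}$ likewise, with a given set $A^*$ in place of $S$. Condition (A3) is replaced by the requirement that $A^*$ maximize the TPR among *all* measurable rules that satisfy the PPV constraint.

**Theorem 2.** *Let $c\ge3$. There is $B_0=B_0(c)$ such that the following hold for all $B\ge B_0$, $n\ge2$, $p\ge2$, $\kappa\ge0$ and $\Delta\in[0,1]$, with constants depending only on $c$ and $B$.*

*a) With an external ranking,*
$$\varepsilon_{\rm rank}\asymp\min\Big\{1,\ \sqrt{\frac pn},\ \Delta+\sqrt{\frac{\min(\kappa+\log n,\ n^{1/3})}n}\Big\}.$$

*b) With optimal external decisions, $\varepsilon_{\rm dec}\asymp\min\{1,\sqrt{p/n}\}$.*

*c) The matched rule with percentile strata, $\bar m=\lceil\log_2n\rceil$, $\delta=0.05$ and $N\ge pn$ attains the rate in a). It does not use $\kappa$, $\Delta$ or $B$.*

The main step in both theorems is that $k$ strata cost only $\log k$ parameters, although $k$ stratum probabilities are estimated. This follows from the next inequality. Throughout, $\sigma_1,\dots,\sigma_n$ are independent uniform signs and $\gamma_p$ is the standard normal law on $\mathbb R^p$.

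**Theorem 3.** *Let $\nu$ be any probability measure on $\mathbb R^r$, and let $I\ge\max(r,2)$. Let $\mu_1,\dots,\mu_n$ be probability measures on $\mathbb R^r\times\mathbb R^p$ with $\mu_i\le e^I(\nu\otimes\gamma_p)$. Then, for an absolute constant $C$,*

$$\mathbb E\sup_{a\in\mathbb R^r,\ w\in\mathbb R^p}\Big|\sum_{i=1}^n\sigma_i\,\mu_i\{(z,x):a\cdot z+w\cdot x>0\}\Big|\le C\sqrt{nI}.$$

The classical bound, valid for arbitrary $\mu_i$, is $C\sqrt{n(r+p)}$. Theorem 3 replaces the dimension by the logarithm of a density bound, with no margin condition and no extra logarithmic factor.

The proof splits the indicator of a halfspace into frequency bands. An entropy increment argument shows that the $\mu_i$ barely respond to the high bands. This argument is related to Chang's lemma (Chang, 2002; Impagliazzo et al., 2014). Each band is then bounded by a PAC-Bayesian argument, following Aden-Ali's (2025) treatment of the random tensors studied by Latała (2006). That argument requires an unbiased random perturbation of the direction. We obtain one by extending the band holomorphically and perturbing in complex directions.

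**Remark 1 (new biomarkers).** The external score need not capture all of the risk. Suppose $dP/dQ=f(W)$, where $W=W(X)\in[0,1]^q$ collects external scores and new biomarkers. Suppose also that the unknown $f$ satisfies $|f(u)-f(u')|\le K\|u-u'\|_\infty^s$ for some $s\in(0,1]$.

Take $m=q\lceil(2s)^{-1}\log_2n\rceil$ and let $\Pi_m$ be the regular grid in $W$. Then $\Delta_m\le K/\sqrt n$. With enough controls and fixed $\delta$, Theorem 1 gives an error of order

$$\sqrt{(K^2+\kappa+\log B+qs^{-1}\log n)/n}.$$

In contrast, $f$ itself can be estimated only at the rate $n^{-s/(2s+q)}$.

## 4 Discussion

The form in which an external model is reported determines what it can guarantee. A linear rule generally cannot reproduce the optimal decisions, so it must choose which mistakes to make. Binary decisions do not say which mistakes are cheap. An accurate ranking, recalibrated on the cases, does. It moves the cost of the dimension from the cases to the controls, which favors reporting risk percentiles along with a recommendation.

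The proof of Theorem 1 uses only two facts about a stratum: $P(A)\le BQ(A)$ and $Q(\cdot\mid A)\le Q/Q(A)$. Strata may therefore also be built from variables that are recorded in the study but unavailable at screening.

The results have limits. Theorem 2 is a worst-case statement, and decisions can help in particular problems, for instance when the optimal rule is nearly linear. The guarantees are statistical, and Step 1 remains a hard nonconvex optimization. We have not optimized the constants or studied performance at small sample sizes. Whether an analogue of Theorem 3 holds for all log-concave control distributions is left open.

---

# Supplementary Material

We write $\mu f=\int f\,d\mu$ and $\|f\|_\mu=(\mu f^2)^{1/2}$. The Euclidean or Frobenius norm is $|\cdot|$, and $x_V$ is the projection of $x$ on a subspace $V$. In Appendices A and B, $C$ denotes absolute constants. We use four standard facts.

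**(F1)** Consider linear functions on $\mathbb R^d$ clipped to $[-K,K]$. Under any probability measure and for $s\le K$, they have an $s$-net in $L^2$ of size at most $(CK/s)^{Cd}$. Also, for independent $X_l\in\mathbb R^d$ and real $a_l$, the expected suprema over halfspaces of
$$\Big|\sum_l a_l\{1_H(X_l)-\mathbb E1_H(X_l)\}\Big|\quad\text{and}\quad\Big|\sum_l\sigma_la_l1_H(X_l)\Big|$$
are at most $C(d\sum_la_l^2)^{1/2}$. These follow from van der Vaart and Wellner (1996, Theorem 2.6.7 and Corollary 2.2.8) and symmetrization.

**(F2)** A polynomial $f$ of degree $k$ satisfies $\|f\|_{L^I(\gamma_p)}\le I^{k/2}\|f\|_{\gamma_p}$ for $I\ge2$ (Janson, 1997, Chapter 5).

**(F3)** For probability measures $\pi',\pi$, we have $\pi'f\le\mathrm{KL}(\pi'\|\pi)+\log\pi e^f$ (the Donsker–Varadhan inequality).

**(F4)** Consider a finite family of data distributions. Suppose each fixed output is correct for at most a fraction $\pi\le1/2$ of them, and some procedure is correct with probability at least $0.9$ under each. Then two of the distributions have KL divergence at least $0.4\log(1/\pi)$. This is Fano's inequality, since the binary divergence satisfies $\mathrm{kl}(0.9,\pi)\ge0.9\log(1/\pi)-0.33\ge0.4\log(1/\pi)$.

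## Appendix A (Proof of Theorem 3)

### A.1 Reductions

Halfspaces with $w=0$ contribute at most $C\sqrt{nr}$, by Jensen's inequality and (F1). For any nonempty $T\subset[0,1]^n$, centering at one element of $T$ gives
$$\mathbb E\sup_{t\in T}|\sigma\cdot t|\le2\,\mathbb E\sup_{t\in T}\sigma\cdot t+\sqrt n .$$
So we may assume $w\ne0$ and drop the absolute value.

Append to $x$ a coordinate $x_0$ that is standard normal and independent of the others under every $\mu_i$. The hypothesis still holds with $\Gamma=\nu\otimes\gamma_{p+1}$. A halfspace with $w\neq0$ has a $\Gamma$-null boundary. It therefore suffices to bound the supremum over $w\in\mathbb R^{p+1}$ with $w_0\ne0$. Such a $w$ has positive distance from every subspace of the original $\mathbb R^p$.

Put $\bar\mu=n^{-1}\sum_i\mu_i$. If $\mu\le e^I\Gamma$ is a probability measure and $f$ is a polynomial of degree $k$ in $x$, then (F2) gives

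$$\|f\|_\mu\le(\mu|f|^I)^{1/I}\le e\,I^{k/2}\|f\|_\Gamma. \tag{1}$$

Fix a real even Schwartz function $\chi$ whose Fourier transform equals $1$ on $[-1/2,1/2]$ and vanishes outside $[-1,1]$. Let $G(t)=\int_{-\infty}^t\chi$. Fourier inversion shows that $C_0:=4\sup_{k\ge0}\|G^{(k)}\|_\infty$ is finite. The functions $G(t)-1\{t>0\}$, $G'(t)$ and $G''(t)$ decay faster than any power of $|t|$.

### A.2 Smooth functions of one direction

Let $V\subset\mathbb R^p$ be a subspace, let $\zeta=(z,x_V)$, and let $L\ge1$. A *profile of bandwidth $L$ on $V$* is a measurable real function $g(\zeta,y)$, smooth in $y\in\mathbb R$, with $|\partial^kg|\le C_0L^k$ for all $k\ge0$. Here $\partial=\partial/\partial y$.

Given a unit vector $v\perp V$, we evaluate $g$ and its derivatives at $y=v\cdot x$. Define the seminorms

$$[g]_0^2=\frac1n\sum_i(\mu_ig)^2,\qquad [g]_1^2=\frac1n\sum_i\big|\mu_i(x_{V^\perp}\,\partial g-v\,\partial^2g)\big|^2 .$$

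By Cauchy–Schwarz and (1),

$$[g]_0\le\|g\|_{\bar\mu},\qquad [g]_1\le e\sqrt I\,\|\partial g\|_{\bar\mu}+\|\partial^2g\|_{\bar\mu}. \tag{2}$$

**Lemma 1.** *Let $\mathcal G$ be a fixed finite family of pairs $(V,g)$, where $g$ is a profile of bandwidth $L$ on $V$. Let $(V,g)\in\mathcal G$ and the unit vector $v\perp V$ depend arbitrarily on $\sigma$. If $q\ge\max(\log|\mathcal G|,\,8L^4I)$, then*

$$\mathbb E\sum_i\sigma_i\,\mu_ig\le C\sqrt n\,\Big(q\,\mathbb E[g]_0^2+\mathbb E[g]_1^2+\frac{L^8I^2}q\Big)^{1/2}.$$

*Proof.* Fix $(V,g)$. By Taylor's formula, $\partial^kg$ extends to an entire function of $y$ bounded by $C_0L^ke^{L|\operatorname{Im}y|}$. For $u$ in the complexification of $V^\perp$, with the bilinear product $u\cdot u$, define

$$F_i(u)=\sum_{k\ge0}\frac1{k!}\Big(\frac{1-u\cdot u}2\Big)^k\mu_i\big[\partial^{2k}g(\zeta,u\cdot x)\big].$$

Since $x$ has Gaussian tails under $\mu_i$, the function $F_i$ is entire. At a real unit vector $v$ it equals $\mu_ig$.

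Expanding around $v$ gives the absolutely convergent series

$$F_i(v+h)=\mu_i\Big[\exp\{-(v\cdot h)\partial^2\}\,\exp\{(h\cdot x)\partial-\tfrac12(h\cdot h)\partial^2\}\,g\Big].$$

The second exponential is the generating function of the Hermite tensors $\mathrm{He}_k(x_{V^\perp})$. Hence the part of degree $j$ in $h$ is

$$\sum_{k=0}^j\frac{(-v\cdot h)^{j-k}}{(j-k)!\,k!}\,\langle T_{j,k},h^{\otimes k}\rangle,\qquad T_{j,k}=\mu_i\big[\partial^{2j-k}g\ \mathrm{He}_k(x_{V^\perp})\big].$$

In particular, $\nabla F_i(v)=\mu_i(x_{V^\perp}\partial g-v\,\partial^2g)$.

For any tensor $E$ with $|E|=1$, we have $\|\langle E,\mathrm{He}_k\rangle\|_\Gamma\le\sqrt{k!}$. So (1) gives $|T_{j,k}|\le eC_0L^{2j-k}I^{k/2}\sqrt{k!}$, and therefore

$$|\nabla^jF_i(v)|\le\sum_k\binom jk|T_{j,k}|\le eC_0\sqrt{j!}\,(2L^2\sqrt I)^j .$$

Let $\mathcal N_v$ be the complex normal law with density proportional to $e^{-q|u-v|^2}$. Distinct monomials in $u-v$ are orthogonal under this law. Thus $\mathcal N_vF_i=F_i(v)$, and

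$$\mathcal N_v|F_i|^2=\sum_{j\ge0}\frac{|\nabla^jF_i(v)|^2}{j!\,q^j}\le F_i(v)^2+\frac{|\nabla F_i(v)|^2}q+\frac{CL^8I^2}{q^2}. \tag{3}$$

The last step uses $4L^4I/q\le1/2$.

Let the prior $\pi$ draw $(V,g)$ uniformly from $\mathcal G$ and then $u$ from $\mathcal N_0$. Let $\pi'$ fix the selected $(V,g)$ and draw $u$ from $\mathcal N_v$. Then $\mathrm{KL}(\pi'\|\pi)=\log|\mathcal G|+q\le2q$. For $\beta>0$, apply (F3) to

$$f=\beta\sum_i\sigma_i\operatorname{Re}F_i(u)-\frac{\beta^2}2\sum_i|F_i(u)|^2 .$$

At each fixed $(V,g,u)$ we have $\mathbb Ee^f\le1$, so $\mathbb E\log\pi e^f\le0$. It follows that

$$\mathbb E\sum_i\sigma_i\,\mu_ig\le\frac{2q}\beta+\frac\beta2\,\mathbb E\sum_i\mathcal N_v|F_i|^2 .$$

Insert (3) and optimize over $\beta$. ∎

### A.3 Subspaces outside which the measures look normal

Let $\mu_i^U$ be obtained from $\mu_i$ by replacing $x_{U^\perp}$ with an independent standard normal vector. Its density with respect to $\Gamma$ is a conditional expectation of that of $\mu_i$. Hence $\mu_i^U\le e^I\Gamma$.

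**Lemma 2.** *For each $i$ there are subspaces $U_{i,0}\subset U_{i,1}\subset\dots\subset\mathbb R^p$ with $\dim U_{i,\ell}\le4\cdot2^\ell I$ and the following properties.*

*a) Every unit vector $v\in\mathbb R^{p+1}$ orthogonal to $U_{i,0}$ satisfies $\bar\mu(v\cdot x)^2\le4$.*

*b) Let $U=U_{i,\ell}$ and $w,h\in\mathbb R^{p+1}$. Every function $f$ of $(z,x_U,w\cdot x,h\cdot x)$ satisfies*

$$|\mu_if-\mu_i^Uf|\le2^{-\ell/2}\big(\|f\|_{\mu_i}+\|f\|_{\mu_i^U}\big),\qquad\|f\|_{\mu_i}\le\|f\|_{\mu_i^U}+2^{-\ell/2}\|f\|_\infty .$$

*Proof.* Let $U_*$ be spanned by the eigenvectors of $\bar\mu(xx^T)$ with eigenvalue above $4$. The appended coordinate is an eigenvector with eigenvalue $1$, so $U_*\subset\mathbb R^p$. With $d=\dim U_*$, Jensen's inequality gives

$$d\le\bar\mu|x_{U_*}|^2/4\le\log\bar\mu\, e^{|x_{U_*}|^2/4}\le I+\tfrac d2\log2 .$$

Hence $d\le2I$. All our subspaces will contain $U_*$, which proves a).

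Let $K_i(U)\in[0,I]$ be the KL divergence between the laws of $(z,x_U)$ under $\mu_i$ and under $\Gamma$. Start from $U_*$. For $\ell=0,1,\dots$ in turn, enlarge the current subspace within $\mathbb R^p$ by at most two dimensions, as long as such a step raises $K_i$ by more than $2^{-\ell}$. Call the result $U_{i,\ell}$. At most $2^\ell I$ steps occur up to stage $\ell$, which gives the dimension bound.

For $U\subset U'$, the chain rule identifies $K_i(U')-K_i(U)$ with the divergence between the laws of $(z,x_{U'})$ under $\mu_i$ and $\mu_i^U$. Let $U'$ be spanned by $U$ and the projections of $w$ and $h$ on $\mathbb R^p$. The coordinate $x_0$ adds no divergence. So the two laws of $(z,x_U,w\cdot x,h\cdot x)$ have divergence at most $2^{-\ell}$.

The squared Hellinger distance is at most the divergence. The densities $\varphi,\varphi'$ of these two laws therefore satisfy $\int(\sqrt\varphi-\sqrt{\varphi'})^2\le2^{-\ell}$. The two claims in b) follow from Cauchy–Schwarz and the triangle inequality, respectively. ∎

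**Lemma 3.** *Let $V=U_{i,\ell}$, $L\ge1$ and $0<s\le1$. There is a family of functions $\tilde g=G(\tilde f(\zeta)+\tilde\tau y)$ with $0\le\tilde\tau\le L$, of log-cardinality at most $C2^\ell I\log(2L/s)$, with the following property. For every $g=G(f(\zeta)+\tau y)$ with $f$ linear and $0\le\tau\le L$, some member satisfies*

$$\|\partial^k(g-\tilde g)\|_{\bar\mu}\le CL^ks\qquad(k=0,1,2)$$

*for all unit vectors $v\perp V$.*

*Proof.* Clip $f$ to $[-2L/s,2L/s]$. Suppose that $|y|\le1/s$ and that clipping changes $f$. Then the old and new arguments of $G$ have the same sign and modulus at least $1/s$, so $G$, $G'$ and $G''$ change by at most $Cs$. By Lemma 2a, the event $|y|>1/s$ has $\bar\mu$-probability at most $4s^2$.

Next, approximate the clipped function within $s$ in $L^2(\bar\mu)$. Here (F1) applies in dimension $r+\dim V\le5\cdot2^\ell I$. Round $\tau$ down to a multiple of $s$. The claim follows because $G$, $G'$ and $G''$ are bounded and Lipschitz, and $\|y\|_{\bar\mu}\le2$. ∎

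### A.4 Proof of the theorem

Let $(a,w)$ be any function of $\sigma$ with $w_0\ne0$, and put $T=a\cdot z+w\cdot x$. We must show that $\mathbb E\sum_i\sigma_i\mu_i\{T>0\}\le C\sqrt{nI}$.

**Step 1: frequency bands.** Draw indices $J_1,J_2,\dots$ uniformly from $\{1,\dots,n\}$, independently of each other and of $\sigma$. Expectations now include these indices. Define

$$\rho_{i,\ell}=\operatorname{dist}(w,U_{i,\ell}),\qquad\rho_\ell=\min_{j\le4^\ell}\rho_{J_j,\ell},\qquad L_\ell=2^{\ell/10},\qquad\lambda_\ell=L_\ell/\rho_\ell .$$

The $\rho_\ell$ are positive and nonincreasing, so $\lambda_\ell\uparrow\infty$. Put

$$\psi_0(t)=G(\lambda_0t),\qquad\psi_\ell(t)=G(\lambda_\ell t)-G(\lambda_{\ell-1}t)\quad(\ell\ge1).$$

Then $1\{T>0\}=\sum_\ell\psi_\ell(T)$ almost everywhere, with bounded partial sums.

Fix $\ell$ and write $L=L_\ell$. Let $V$ be a subspace $U_{J_j,\ell}$, $j\le4^\ell$, that attains $\rho_\ell$. Write $w=w_V+\rho_\ell v$, where $v\perp V$ is a unit vector. Then $\psi_\ell(T)=g(\zeta,v\cdot x)$, where

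$$g(\zeta,y)=\psi_\ell(a\cdot z+w\cdot x_V+\rho_\ell y).$$

Thus $g$ is a function of the kind approximated in Lemma 3, or a difference of two such functions.

**Step 2: high bands are small.** We claim that

$$\mathbb E[g]_0^2\le C\,2^{-\ell}/L,\qquad\mathbb E[g]_1^2\le C\,2^{-\ell}L^4I. \tag{4}$$

The $i$th summands in $[g]_0^2$ and $[g]_1^2$ are always at most $C$ and $CL^4I$, respectively. This settles $\ell=0$.

For $\ell\ge1$, call $i$ *bad* if $\rho_{i,\ell-1}<\rho_{\ell-1}$. Since $w$ is independent of the $J_j$, exchangeability shows that the expected fraction of bad indices is at most $1/(4^{\ell-1}+1)$. Their contribution is therefore within (4).

Suppose $i$ is not bad. Write $U=U_{i,\ell-1}$ and $\rho=\rho_{i,\ell-1}$. Then $\rho\ge\rho_\ell$ and $\lambda_{\ell-1}\rho\ge L/2$. Let $\mathbb E'$ denote expectation under $\mu_i^U$ given $(z,x_U)$. Under it, $T$ is normal with variance $\rho^2$.

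The Fourier transform of $\psi_\ell$ is bounded by $C/|\omega|$ and vanishes for $|\omega|\le\lambda_{\ell-1}/2$. Hence, for $k=0,1,2$,

$$|\mathbb E'\psi_\ell^{(k)}(T)|\le C\int_{\lambda_{\ell-1}/2}^\infty\omega^{k-1}e^{-\rho^2\omega^2/2}\,d\omega\le C\rho^{-k}e^{-L^2/64}\le C\rho^{-k}2^{-\ell}. \tag{5}$$

Moreover,
$$\mathbb E'\psi_\ell(T)^2\le\rho^{-1}\int\psi_\ell^2\le C/(\rho\lambda_{\ell-1})\le C/L .$$
Lemma 2b now gives $|\mu_ig|\le C2^{-\ell}+C2^{-\ell/2}L^{-1/2}$. This proves the first bound in (4).

For the second bound, take a unit vector $h\perp V$ and put

$$f=(h\cdot x)\,\partial g-(h\cdot v)\,\partial^2g=\rho_\ell\,(h\cdot x)\,\psi_\ell'(T)-\rho_\ell^2\,(h\cdot v)\,\psi_\ell''(T).$$

By (1), $f$ has norm at most $CL^2\sqrt I$ under both $\mu_i$ and $\mu_i^U$. Gaussian integration by parts gives

$$\mathbb E'[(h\cdot x)\psi_\ell'(T)]=(h\cdot x_U)\,\mathbb E'\psi_\ell'(T)+(h\cdot w_{U^\perp})\,\mathbb E'\psi_\ell''(T).$$

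Since $|h\cdot w_{U^\perp}|\le\rho$ and $\rho_\ell\le\rho$, (5) and (1) yield $|\mu_i^Uf|\le C\sqrt I\,2^{-\ell}$. By Lemma 2b, $|\mu_if|\le C2^{-\ell/2}L^2\sqrt I$. Taking the supremum over $h$ completes the proof of (4).

**Step 3: finite families.** For $m\ge0$, let $g_m$ be the approximation to $g$ obtained by applying Lemma 3 to each of its terms with $s=2^{-\ell-m}$. Put $e_0=g_0$ and $e_m=g_m-g_{m-1}$. Each $e_m$ is a profile of bandwidth $L$. Also $\mu_ig=\sum_m\mu_ie_m$, with bounded partial sums. By (2),

$$[g-g_m]_0\le C2^{-\ell-m},\qquad[g-g_m]_1\le CL^2\sqrt I\,2^{-\ell-m}. \tag{6}$$

Given the $J_j$, there are at most $4^\ell$ choices of $V$. The pair $(V,e_m)$ therefore lies in a family that does not depend on $\sigma$ and has log-cardinality at most $C2^\ell I(\ell+m+1)$.

Apply Lemma 1 conditionally on the $J_j$, with $q=C_1I(\ell+1)2^{\ell+m}$ for a large absolute constant $C_1$. Then average over the $J_j$ by Jensen's inequality. By (4), (6) and $2^\ell=L^{10}$, each of

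$$q\,\mathbb E[e_m]_0^2,\qquad\mathbb E[e_m]_1^2,\qquad L^8I^2/q$$

is at most $CI(\ell+1)2^{-m}/L$. Here (4) is needed only for $m=0$. Summing over $\ell$ and $m$,

$$\mathbb E\sum_i\sigma_i\,\mu_i\{T>0\}\le C\sqrt{nI}\sum_{\ell,m\ge0}\sqrt{\ell+1}\;2^{-\ell/20-m/2}\le C\sqrt{nI}.\qquad∎$$

## Appendix B (Proof of Theorem 1)

### Proof of part a)

Condition on the training sample. By Hoeffding's inequality and a union bound, with probability at least $1-\delta$ every candidate satisfies

$$|\check P(H_{m,j})-P(H_{m,j})|+c\,|\check Q(H_{m,j})-Q(H_{m,j})|\le b_{m,j}.$$

On this event every retained candidate has $M\ge0$. Hence $M(\hat H)\ge0$.

Write $\|\cdot\|$ for the supremum norm over $\mathscr H$, and put $E_m=\|\hat P_m-P\|+c\|\hat Q-Q\|$. Let $j=j(m)$ be the least $j\ge0$ with $2^jb\ge E_m+2b_{m,j}$, and let $\tau_m=2^{j(m)}b$. Minimality of $j$, together with $\sqrt j=o(2^j)$, gives

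$$\tau_m\le CE_m+Cb\sqrt{m+\log(2/\delta)}. \tag{7}$$

Let $H$ be any linear rule with $M(H)\ge2\tau_m$. It is feasible in Step 1 for $(m,j)$. So $H_{m,j}$ exists and satisfies

$$P(H_{m,j})\ge P(H)-2E_m,\qquad M(H_{m,j})\ge\tau_m-E_m\ge2b_{m,j}.$$

The second inequality shows that $H_{m,j}$ is retained. Step 3 then gives
$$P(\hat H)\ge P(H_{m,j})-2b_{m,j}\ge P(H)-2\tau_m .$$
If no such $H$ exists, then $\mathrm{OPT}(2\tau_m)=0$. In either case $\hat H$ is $2\tau_m$-optimal. Take $\hat\varepsilon=2\min_m\tau_m$. ∎

### Proof of part b)

By (7) and $m\le d_m$, it suffices to show that $\mathbb EE_m\le C(\Delta_m+\sqrt{d_m/n}+t_m)$. Fact (F1) bounds $\mathbb E\|\hat Q-Q\|$ and settles $m=0$.

For $m\ge1$, put $k=2^m$ and

$$\tilde P=\sum_{A\in\Pi_m}\hat P_0(A)\,Q(\cdot\mid A),\qquad P^\Pi=\sum_{A\in\Pi_m}P(A)\,Q(\cdot\mid A).$$

By (A1), $Q$-null strata can be ignored. By definition $\|P^\Pi-P\|=\Delta_m$, so two terms remain.

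*Error from the controls.* Let $N_A$ be the number of training controls in $A$. Strata without controls contribute to $\mathbb E\|\hat P_m-\tilde P\|$ at most
$$\sum_AP(A)\{1-Q(A)\}^N\le Bk/N .$$

For the other strata, condition on the cases and on the stratum of every control. Apply (F1) with weight $\hat P_0(A)/N_A$ for each control in $A$. Since $\mathbb E[1\{N_A>0\}/N_A]\le2/\{NQ(A)\}$, the expected sum of squared weights is at most

$$\sum_A\Big\{P(A)^2+\frac{P(A)}n\Big\}\frac2{NQ(A)}\le\frac{2B}N\Big(1+\frac kn\Big).$$

Hence $\mathbb E\|\hat P_m-\tilde P\|\le Ct_m$.

*Error from the cases.* First,
$$\mathbb E\|\tilde P-P^\Pi\|\le\sum_A\sqrt{P(A)/n}\le\sqrt{k/n}.$$

For the logarithmic bound, call $A$ small if $Q(A)<1/(Bk^2)$. A small stratum has $P(A)\le k^{-2}$, so the small strata together contribute at most $n^{-1/2}$. By symmetrization, the remaining strata contribute at most

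$$\frac2n\,\mathbb E\sup_{H\in\mathscr H}\Big|\sum_{i:\,A_i\text{ not small}}\sigma_i\,Q(H\mid A_i)\Big|,$$

where $A_i$ is the stratum of the $i$th case.

Represent $Q_0$ by $X=x_*+\Lambda F+R\Sigma\xi$. Let $z=(1,F)/R$, which has dimension at most $\kappa+1$, and let $\nu$ be its law. Then $X$ is a function of $(z,\xi)$. Dividing by $R$ shows that $\{X\in H\}$ has the form $\{a\cdot z+w\cdot\xi>0\}$.

By (A2), $Q(\cdot\mid A_i)\le e^\kappa Bk^2Q_0$. So $Q(\cdot\mid A_i)$ is the law of $X$ under a probability measure $\mu_i\le e^\kappa Bk^2(\nu\otimes\gamma_p)$. Theorem 3, with $I=\kappa+\log B+2m+2$, bounds the last display by $C\sqrt{I/n}$. ∎

## Appendix C (Proof of Theorem 2)

### C.1 Upper bounds and part c)

The empty rule is $1$-optimal. A procedure that knows $Q$ can simulate $N\ge pn$ controls.

For percentile strata, each open interval has $Q$-mass at most $2^{1-m}$. The oscillations of $dP'/dQ$ over these intervals sum to at most $B$, and $dP'/dQ$ is constant on each of the other strata. Averaging within strata therefore moves $P'$ by at most $B2^{-m}$ in total variation. Averaging is also a contraction in total variation, so

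$$\Delta_m\le2\Delta+B2^{-m}.$$

Use Theorem 1b with $m=0$, $m=\lceil\frac13\log_2n\rceil$ and $m=\lceil\frac12\log_2n\rceil$. In each case $t_m\lesssim n^{-1/2}$. The three choices bound $\mathbb E\hat\varepsilon$ by constant multiples of

$$\sqrt{p/n},\qquad\Delta+n^{-1/3},\qquad\Delta+\sqrt{(\kappa+\log n)/n}.$$

By Markov's inequality, $\hat H$ is $20\,\mathbb E\hat\varepsilon$-optimal with probability at least $0.9$. This proves c) and the upper bound in a). The choice $m=0$ gives the upper bound in b).

### C.2 Lower bounds with normal controls

From here on, constants depend only on $c$. Take $Q=\gamma_p$, which satisfies (A2) for every $\kappa$. Write $x=(x_1,x')$, and parametrize the nontrivial rules as

$$H(\varrho,t,v)=\{\varrho x_1+\sqrt{1-\varrho^2}\;v\cdot x'>t\},\qquad|v|=1 .$$

We first build a case distribution under which good rules must use $x'$, although all directions $v$ are equally good.

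**The base distribution.** For $t_0>1$ and $u=Q(x_1>t_0)$, let $P_0$ have $Q$-density

$$f_0=1\{x_1\le0\}+(2u)^{-1}1\{x_1>t_0\}.$$

Let $H_0$ have $\varrho=t_0^{-1/2}$ and $Q(H_0)=1/(4c)$. As $t_0\to\infty$, $P_0(H_0)\to1/2+1/(8c)$. Fix $t_0$ so that $P_0(H_0)\ge1/2+1/(10c)$ and $u\le1/(4c)$. Set $B_0=1/(2u)\ge2c$ and $\eta=1/(60c)$.

Suppose $\|P-P_0\|\le\eta$ and $H$ is $\eta$-optimal under $P$. Since $M(H_0)\ge1/4$ and $M(H)\ge0$,

$$P_0(H)\ge\tfrac12+\tfrac1{20c},\qquad \tfrac1{2B_0}\le Q(H)\le\tfrac13 .$$

Both probabilities are continuous functions of $(\varrho,t)$ alone. So these inequalities confine $(\varrho,t)$ to a compact set $\mathcal K$. No point of $\mathcal K$ has $|\varrho|=1$. Indeed, such a rule with $Q(H)\le1/3$ lies on one side of $x_1=0$, and thus has $P_0(H)\le1/2$.

**The perturbations.** For a unit vector $\theta$, the integral $Q[1_H1\{x_1\le0\}\operatorname{sign}(\theta\cdot x')]$ is a continuous function $\Psi(\varrho,t,v\cdot\theta)$. For $|\varrho|<1$ it is strictly increasing in its last argument. This holds because the derivative of a bivariate normal quadrant probability in the correlation is the density at the corner. So there is $\gamma_0\in(0,1]$ with

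$$\Psi(\varrho,t,1)-\Psi(\varrho,t,0.9)\ge4\gamma_0\quad\text{on }\mathcal K .$$

Partition $\mathbb R$ symmetrically into $K_0\ge2$ intervals. Let $\bar x'$ replace each coordinate of $x'$ by its conditional mean on its interval, and put $\phi_\theta=\operatorname{sign}(\theta\cdot\bar x')$. By symmetry, $Q\phi_\theta=0$.

The variance of $\theta\cdot(x'-\bar x')$ equals the one-dimensional quantization error, while $\theta\cdot x'$ is standard normal. We can therefore fix the partition so that
$$Q|\phi_\theta-\operatorname{sign}(\theta\cdot x')|\le\gamma_0/2$$
for every unit $\theta$ in every dimension.

Let $1\le d\le p-1$. Let $\Theta$ be a maximal set of unit vectors, supported on the first $d$ coordinates of $x'$, with pairwise inner products at most $1/2$. The spherical cap bound gives $|\Theta|\ge\max(2,e^{d/8})$. For $0<a\le\eta$, define $P_\theta$ by the $Q$-density

$$f_\theta=f_0+1\{x_1\le0\}\,\{a\phi_\theta(x')+o(x)\},\qquad o(x)=\omega\big(2J\Phi(x_1)\big)\,h(x').$$

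Here $\Phi$ is the normal distribution function and $J\ge2/(a\gamma_0)$ is an integer. The function $\omega$ has period one and mean zero, and $|o|\le1/2$. The functions $\omega$ and $h$ are specified below and do not depend on $\theta$. Each $P_\theta$ is a probability measure with $P_\theta\le B_0Q$.

For fixed $x'$, a halfspace is an interval in $x_1$, and full periods of $\omega$ cancel. So $o$ changes the probability of any halfspace by at most $1/J\le a\gamma_0/2$. In particular, $\|P_\theta-P_0\|\le\eta$.

**Reduction to testing.** Suppose $H(\varrho,t,v)$ is $a\gamma_0$-optimal under $P_\theta$ and $v\cdot\theta\le0.9$. Then $(\varrho,t)\in\mathcal K$. The rule $H(\varrho,t,\theta)$ has the same $Q$-probability, and its TPR is larger by at least

$$4a\gamma_0-a\gamma_0-a\gamma_0=2a\gamma_0 .$$

Its margin $M$ is then also at least $2a\gamma_0$. This contradicts $a\gamma_0$-optimality.

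Hence $v\cdot\theta>0.9$, and a given $v$ satisfies this for at most one $\theta\in\Theta$. Also, $f_\theta\ge0.4$ on $\{x_1\le0\}$. Bounding KL by $\chi^2$ shows that the laws of $2n$ cases have pairwise divergences at most $10na^2$. By (F4), if $c_1\le\eta$ is a small enough constant and

$$a\le c_1\min\{1,\sqrt{d/n}\},$$

then no procedure is $a\gamma_0$-optimal with probability $0.9$ under every $P_\theta$.

It remains to supply external information that is valid for all $\theta$ at once.

*(i) An inexact ranking.* Suppose $\Delta>0$. Take $o=0$, $S=f_0$, $d=p-1$ and $a=c_1\min\{1,\Delta,\sqrt{d/n}\}$. Then (A3) holds with $P'=P_0$. Therefore

$$\varepsilon_{\rm rank}\gtrsim\min\{1,\Delta,\sqrt{p/n}\}. \tag{8}$$

*(ii) An exact ranking.* Take $d=\min\{p-1,\lceil\log n/(4\log K_0)\rceil\}$ and $a=c_1\sqrt{d/n}$. The quantized first $d$ coordinates of $x'$ define $K=K_0^d\le K_0n^{1/4}$ cells. Let $h=j/(2K)$ on the $j$th cell, and let $\omega=\pm1$ on the two halves of its period. Put $S=f_0+1\{x_1\le0\}\,o$.

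On $\{x_1\le0\}$, the score takes the values $1\pm j/(2K)$. These determine the cell, and hence $\phi_\theta$. For small $c_1$ we have $a<1/(4K)$ for all $n$, so adding $a\phi_\theta$ preserves the order of these values. Elsewhere, $f_\theta=S\in\{0,B_0\}$. Thus every $f_\theta$ is an increasing function of the same score $S$, and

$$\varepsilon_{\rm rank}\gtrsim\sqrt{\min(p,\log n)/n}. \tag{9}$$

*(iii) Optimal decisions.* Take $d=p-1$, $a=c_1\min\{1,\sqrt{d/n}\}$ and $h=1$. Put $\lambda=(1-2cu)/(c-5/4)$, which lies in $(0,4/7]$. Let $\omega=1/4$ on a fraction $\lambda$ of its period, and $\omega=-\lambda/\{4(1-\lambda)\}$ on the rest. Define

$$A^*=\{x_1>t_0\}\cup\{x_1\le0,\ o(x)=1/4\}.$$

For every $\theta$, we have $A^*=\{f_\theta>9/8\}$ and

$$P_\theta(A^*)=\tfrac12+\tfrac{5\lambda}8=c\big(u+\tfrac\lambda2\big)=cQ(A^*).$$

Any measurable $A$ with $P_\theta(A)\ge cQ(A)$ therefore satisfies

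$$\big(1-\tfrac9{8c}\big)P_\theta(A)\le P_\theta(A)-\tfrac98Q(A)\le P_\theta(A^*)-\tfrac98Q(A^*)=\big(1-\tfrac9{8c}\big)P_\theta(A^*).$$

So $A^*$ is optimal among all feasible rules, for every $\theta$. This proves the lower bound in b).

### C.3 The lower bound in $\kappa$

Let $d$ be a positive integer with $2d+1\le\min(\kappa,p)$ and $d\le n^{1/3}$. Take coordinate vectors $e_0,\dots,e_{2d}$. Segment $0$ is $\{te_0:0\le t\le1\}$, and for $1\le j\le2d$, segment $j$ is its translate by $e_j$.

Let $Q$ put mass $1/(4c)$ on segment $0$ and equal masses on the other segments, uniformly along each. This is a factor law with $2d+1$ factors and $\Sigma=0$, so (A2) holds.

Let $\theta\in\{\pm1\}^{2d}$ satisfy $\theta_{j+d}=-\theta_j$ for $j\le d$. Put $a=c_1\sqrt{d/n}\le c_1/d$, and take $\omega=\pm1$ as in (ii). Let $P_\theta$ put mass $1/2$ uniformly on segment $0$. On segment $j\ge1$, give it the density

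$$\frac1{4d}\Big\{1+a\theta_j+\frac j{4d}\,\omega(Jt)\Big\},\qquad0\le t\le1,$$

where $J$ is a sufficiently large integer.

The likelihood ratio is $2c\le B_0$ on segment $0$ and below $1$ elsewhere. For $c_1<1/8$, it is an increasing function of the likelihood ratio at $a=0$, which we take as $S$. So (A1) holds, and (A3) holds with $\Delta=0$.

A halfspace contains some fraction $y_j$ of segment $j$. Every $y\in[0,1]^{2d+1}$ is attained, by the rule $\{x_0<y_0+\sum_{j\ge1}(y_j-y_0)x_j\}$. Put

$$\bar y=\frac1{2d}\sum_{j\ge1}y_j,\qquad\langle\theta,y\rangle=\frac1{2d}\sum_{j\ge1}\theta_jy_j .$$

Then

$$Q(H)=\frac{y_0}{4c}+\Big(1-\frac1{4c}\Big)\bar y,\qquad\Big|P_\theta(H)-\frac{y_0+\bar y+a\langle\theta,y\rangle}2\Big|\le\frac1J .$$

Let $y_*=1/(32c)$ and $\varepsilon=ay_*/10$. The rule with $y_0=1$ and all other $y_j=1/(8c)$ has TPR at least $1/2+2y_*-1/J$ and margin at least $1/8$. An $\varepsilon$-optimal rule therefore has TPR at least $1/2+y_*$, which forces $\bar y\ge y_*$. Feasibility gives $Q(H)\le1/3$, so $\bar y\le1/2$.

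Replace each $y_j$, $j\ge1$, by $(1+\theta_j)\bar y$. This preserves $Q(H)$. If $\langle\theta,y\rangle\le y_*/2$, it raises both the TPR and the margin by at least $ay_*/4-2/J\ge2\varepsilon$. Hence $\varepsilon$-optimality requires $\langle\theta,y\rangle>y_*/2$.

By Hoeffding's inequality, a fixed $y$ meets this requirement for at most a fraction $e^{-dy_*^2/2}$ of the $\theta$. This fraction is below $1/2$ when $d\ge2/y_*^2$. The pairwise divergences of the samples are again at most $10na^2=10c_1^2d$. For $c_1<y_*/8$, fact (F4) gives $\varepsilon_{\rm rank}\ge\varepsilon$. Taking $d$ as large as allowed,

$$\varepsilon_{\rm rank}\gtrsim\sqrt{\min(p,\kappa,n^{1/3})/n}. \tag{10}$$

If no $d\ge2/y_*^2$ is allowed, the right side of (10) is $O(n^{-1/2})$, and (10) follows from (9).

The sum of the right sides of (8), (9) and (10) is at least the rate in a). This completes the proof of Theorem 2. ∎
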